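\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\kk}{\mathcal{K}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A Short Proof of the Cyclic Small-Gain Theorem for Large-Scale
Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tiwari, Wang and Jiang showed that a network of $k$ time-delay systems
inherits global stability and the asymptotic gain property from its
subsystems, if the subsystem estimates are in maximum form and every
cycle of gains is a contraction. We give a short proof under the same
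assumptions, which include locally Lipschitz, completely continuous
right-hand sides. One walk of fewer than $k$ steps in the network
replaces both their elimination of subsystems and the convergence theory
of gain operators used elsewhere. The resulting bound is the $k$-th
iterate of a single scalar function.
\end{abstract}

\section{Introduction}

A small-gain theorem deduces the stability of a network from estimates on
its parts. For two input-to-state stable (ISS) systems the basic result
is \cite{JTP}, with versions for asymptotic gains in \cite{CPT} and for
operators in \cite{SI}. Larger networks were treated in \cite{DRW} and
\cite{JW}. Tiwari, Wang and Jiang \cite[Theorem~1]{TWJ} obtained a
theorem for networks with delays, stated in terms of global stability
(GS) and asymptotic gains (AG). That theorem is the subject of this note.

The usual plan is to bound the suprema of the states first and their
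upper limits afterwards; see \cite{DRW}, \cite{TWJ}, and, for abstract
control systems, \cite{Mir}. We keep this plan. At both stages the
difficulty is to bound numbers $b_1,\dots,b_k$ that satisfy
\begin{equation}\label{e-b}
b_i\le\max_{j\ne i}\{c,\ \gamma_{ij}(b_j)\},\qquad 1\le i\le k.
\end{equation}

In \cite{TWJ} this is done by two inductions on $k$, one omitted and the
other written out for $k=3$. Eliminating an unknown creates new gains,
for which the cyclic conditions must be established again. The shortest
earlier route known to us uses the operator
$\Gamma(b)_i=\max_j\gamma_{ij}(b_j)$ instead. Karafyllis and Jiang
\cite[Propositions~2.7 and~2.9]{KJ} show that all iterates of $\Gamma$
are dominated by $\max\{\id,\Gamma,\dots,\Gamma^{k-1}\}$ and that every
orbit of $\Gamma$ tends to zero. They then substitute \eqref{e-b} into
itself repeatedly and pass to the limit. Closely related results are due
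to R\"uffer \cite{Ru10}, \cite{Ru16}.

Our proof needs none of these steps. From an index with $b_i>c$ we move
to an index that attains the maximum in \eqref{e-b}. The cyclic
conditions forbid a return, so a value at most $c$ is reached in fewer
than $k$ moves, and this already gives the bound. The dynamical part then
consists of freezing the inputs once and shifting time once.

Following maximizing indices is an old device in shortest-path problems
and max-plus algebra. Gershuni \cite{Ger} recently used it for
max-equations with monotone edge maps, and noted a small-gain
interpretation for static networks. It also underlies the known fact
that the cyclic conditions exclude $\Gamma(b)\ge b$ for $b\ne0$
\cite[Theorem~6.4]{Ru10}, which is the case $c=0$ of \eqref{e-b}. Bounds
in the form of a $k$-fold iterate occur in \cite{DRW}. Thus neither the
theorem nor the device is new. What we add is the observation that the
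walk, stopped at level $c$, does all the work of the intermediate theory
in the proof of this theorem. Local existence and uniqueness of solutions
is the only result that we quote.

{\it Notations.} The Euclidean norm is $\abs{\cdot}$, and
$\norm{\phi}_I$ is the essential supremum of $\abs{\phi}$ over $I$. For a
signal with one block $\phi_i$ per subsystem, $\norm{\phi}_I$ means
$\max_i\norm{\phi_i}_I$. The class $\kk$ consists of the continuous,
strictly increasing maps of $[0,\infty)$ into itself that vanish at $0$.
We write $\rho<\id$ when $\rho(s)<s$ for every $s>0$, and $g^m$ for the
$m$-fold composition of $g$.

\section{Preliminaries}

Fix $\theta\ge0$, and put $x_t(s)=x(t+s)$ for $-\theta\le s\le0$. We work
with equations
\begin{equation}\label{e-sys}
\dot x(t)=f(x_t,v_t,u(t)),\qquad x_0=\xi .
\end{equation}
Here $\xi$ is continuous on $[-\theta,0]$, the input $v$ is continuous on
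$[-\theta,\infty)$ and may be absent, and $u$ is measurable and locally
essentially bounded on $[0,\infty)$. All take values in Euclidean spaces.
A norm without a subscript is taken over the whole domain of the
function.

As in \cite[Sections~II and~IV-C]{TWJ}, every right-hand side $f$ is
assumed to be locally Lipschitz and completely continuous. In particular,
it is bounded on bounded sets. Then \eqref{e-sys} has a unique maximal
solution, defined on $[-\theta,T)$ for some $0<T\le\infty$
\cite[Chapter~2]{HVL}. Moreover,
\begin{equation}\label{e-cont}
T<\infty\ \Longrightarrow\ x\text{ is unbounded on }[-\theta,T).
\end{equation}
Otherwise $\dot x$ would be essentially bounded on $[0,T)$, so $x$ would
extend continuously to $T$ and could be continued from $x_T$. The system
is {\it forward complete} if $T=\infty$ for all data.

\begin{definition}\label{d-1}
A forward complete system \eqref{e-sys} without $v$ has the GS and AG
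properties, with $\sigma,\gamma^u\in\kk$, if all solutions satisfy,
respectively,
\begin{align*}
\sup_{t\ge0}\abs{x(t)}&\le\max\{\sigma(\norm{\xi}),\gamma^u(\norm{u})\},\\
\limsup_{t\to\infty}\abs{x(t)}&\le\gamma^u(\norm{u}).
\end{align*}
\end{definition}

The gain $\gamma^u$ constructed below is unbounded, so these two
estimates are trivial when $\norm{u}=\infty$.

\section{The Small-Gain Theorem in State-Space Form}

Take $k\ge2$ subsystems of the type \eqref{e-sys},
\begin{equation}\label{e-sub}
\dot x_i(t)=f_i\bigl((x_i)_t,\ ((v_j)_t)_{j\ne i},\ u_i(t)\bigr),
\quad 1\le i\le k,
\end{equation}
with initial segments $\xi_i$, and couple them by
\begin{equation}\label{e-int}
v_j=x_j,\qquad 1\le j\le k.
\end{equation}
The network is again of the type \eqref{e-sys}, with state
$x=(x_1,\dots,x_k)$, initial segment $\xi=(\xi_1,\dots,\xi_k)$ and input
$u=(u_1,\dots,u_k)$.

\begin{theorem}[\cite{TWJ}, with explicit gains]\label{t-main}
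Let each $f_i$ be locally Lipschitz and completely continuous. Let
$\sigma_i,\gamma_{ij},\gamma_i^u\in\kk$ be such that, for all initial
segments and inputs, the solution of the $i$-th subsystem \eqref{e-sub}
satisfies
\begin{itemize}
\item the GS estimate: for all $t\ge0$,
\begin{equation}\label{e-gs}
\abs{x_i(t)}\le\max_{j\ne i}\bigl\{\sigma_i(\norm{\xi_i}),
\gamma_{ij}(\norm{v_j}),\gamma_i^u(\norm{u})\bigr\};
\end{equation}
\item the AG estimate:
\begin{equation}\label{e-ag}
\limsup_{t\to\infty}\abs{x_i(t)}\le\max_{j\ne i}
\bigl\{\gamma_{ij}(\norm{v_j}),\gamma_i^u(\norm{u})\bigr\}.
\end{equation}
\end{itemize}
Suppose also that
\begin{equation}\label{e-sg}
\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\cdots\circ\gamma_{i_ri_1}<\id
\end{equation}
whenever $2\le r\le k$ and $i_1,\dots,i_r$ are distinct. Define
$g\in\kk$ by
\[
g(s)=\max_{i,\ j\ne i}\{s,\ \sigma_i(s),\ \gamma_{ij}(s),\
\gamma_i^u(s)\}.
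\]
Then the network \eqref{e-sub}--\eqref{e-int} is forward complete, and
for every $i$,
\begin{align}
\sup_{t\ge0}\abs{x_i(t)}&\le g^k\bigl(\max\{\norm{\xi},\norm{u}\}\bigr),
\label{e-GS}\\
\limsup_{t\to\infty}\abs{x_i(t)}&\le g^k(\norm{u}).\label{e-AG}
\end{align}
In particular, it has the GS and AG properties with
$\sigma=\gamma^u=\sqrt{k}\,g^k$.
\end{theorem}

Taking $u=0$ gives the stability statement of \cite{TWJ} for networks
without inputs.

\begin{corollary}
Under the assumptions of Theorem~\ref{t-main}, every solution with $u=0$
satisfies $\abs{x(t)}\le\sqrt{k}\,g^k(\norm{\xi})$ for $t\ge0$ and tends
to zero.
\end{corollary}

\subsection{An Example}

The number $k$ of iterations in \eqref{e-AG} cannot be lowered in
general. Consider the scalar subsystems
\begin{align*}
\dot x_i(t)&=-x_i(t)+2v_{i+1}(t-\theta),\qquad i<k,\\
\dot x_k(t)&=-x_k(t)+2u_k(t).
\end{align*}
A solution of $\dot z=-z+2w$ obeys
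$\abs{z(t)}\le e^{-t}\abs{z(0)}+(1-e^{-t})\,2\norm{w}$. Hence
\eqref{e-gs} and \eqref{e-ag} hold with $\sigma_i(s)=s$,
$\gamma_{i,i+1}(s)=\gamma_k^u(s)=2s$, and all other gains equal to
$2^{-k}s$. Every cycle contains one of these other gains, so its slope is
at most $1/2$. Here $g(s)=2s$. For $u\equiv(0,\dots,0,1)$ the network has
the constant solution $x_i=2^{k+1-i}$, for which $x_1=g^k(\norm{u})$.

\section{Gain Inequalities}

The theorem follows from two applications of one statement about real
numbers.

\subsection{A Small-Gain Lemma for Numbers}

\begin{lemma}\label{l-walk}
Let $\gamma_{ij}\in\kk$ satisfy \eqref{e-sg}, and let $g\in\kk$ dominate
$\id$ and every $\gamma_{ij}$. If $c,b_1,\dots,b_k\in[0,\infty)$ satisfy
\eqref{e-b}, then $b_i\le g^{k-1}(c)$ for every $i$.
\end{lemma}

\subsection{Proof of Lemma~\ref{l-walk}}

Start at $i$. As long as the current index $j$ has $b_j>c$, use
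\eqref{e-b} to move to an index $l\ne j$ with $b_j\le\gamma_{jl}(b_l)$.
No index is visited twice. Indeed, the first return would close a cycle
of distinct indices $i_1,\dots,i_r$ with $r\ge2$ and $b_{i_1}>c\ge0$, and
monotonicity and \eqref{e-sg} would give
\[
b_{i_1}\le\gamma_{i_1i_2}\circ\cdots\circ\gamma_{i_ri_1}(b_{i_1})
<b_{i_1}.
\]
So the walk stops after $m\le k-1$ moves, at a value not exceeding $c$.
Each move from $j$ to $l$ has $b_j\le g(b_l)$, whence
$b_i\le g^m(c)\le g^{k-1}(c)$. \done

\subsection{Proof of Theorem~\ref{t-main}}

Let $x$ be the maximal solution of the network for given $\xi$ and $u$,
defined on $[-\theta,T)$.

{\it Suprema.} Fix $0<\tau<T$, and consider the finite numbers
\[
b_i=\norm{x_i}_{[-\theta,\tau]},\qquad
c=g\bigl(\max\{\norm{\xi},\norm{u}_{[0,\tau]}\}\bigr).
\]
Drive the $i$-th subsystem from $\xi_i$ with the continuous inputs
$v_j(t)=x_j(\min\{t,\tau\})$, and with $u$ set to zero after $\tau$. Then
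$\norm{v_j}=b_j$, and by uniqueness the response equals $x_i$ up to time
$\tau$. Using \eqref{e-gs} on $[0,\tau]$ and $\norm{\xi_i}\le c$ on
$[-\theta,0]$, we obtain \eqref{e-b}. By Lemma~\ref{l-walk},
\[
\norm{x_i}_{[-\theta,\tau]}\le
g^k\bigl(\max\{\norm{\xi},\norm{u}_{[0,\tau]}\}\bigr).
\]
If $T$ were finite, the right side would stay bounded as $\tau\to T$,
contrary to \eqref{e-cont}. Hence $T=\infty$, and \eqref{e-GS} follows.

{\it Upper limits.} We may assume $\norm{u}<\infty$. Now put
\[
b_i=\limsup_{t\to\infty}\abs{x_i(t)},\qquad c=g(\norm{u}).
\]
The $b_i$ are finite by \eqref{e-GS}. For $\tau\ge0$, the function
$x_i(\tau+\cdot)$ solves the $i$-th subsystem with initial segment
$(x_i)_\tau$ and inputs $x_j(\tau+\cdot)$, $u(\tau+\cdot)$. A shift does
not change an upper limit, so \eqref{e-ag} gives
\[
b_i\le\max_{j\ne i}\bigl\{c,\
\gamma_{ij}\bigl(\norm{x_j}_{[\tau-\theta,\infty)}\bigr)\bigr\}.
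\]
As $\tau\to\infty$, the norm on the right tends to $b_j$, and continuity
of the gains yields \eqref{e-b}. Lemma~\ref{l-walk} gives \eqref{e-AG}.

The last assertion of the theorem follows from
$\abs{x}\le\sqrt{k}\,\max_i\abs{x_i}$. \done

\section{Remarks on Gains and Operators}

The single majorant $g$ only shortens the formulas, and the walk also
gives finer estimates. Suppose that the $i$-th inequality in \eqref{e-b}
has its own constant $c_i\ge0$. Stopping at the first index $l$ with
$b_l\le c_l$ shows that
\[
b_i\le\max\ \gamma_{i_1i_2}\circ\cdots\circ\gamma_{i_{r-1}i_r}(c_{i_r}),
\]
where the maximum is over sequences of distinct indices with $i_1=i$, and
the term for $r=1$ is $c_i$. This implies the bound of
\cite[Proposition~2.9]{KJ} for the present gains. With
$c_l=\gamma_l^u(\norm{u})$, it gives a separate asymptotic gain for each
component of the network.

The proof is unchanged if some $\gamma_{ij}$ vanish identically. It also
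allows different families of gains in \eqref{e-gs} and \eqref{e-ag},
provided that each family satisfies \eqref{e-sg} and $g$ dominates both.

The operator form of the theorem \cite[Section~IV-A]{TWJ} follows in the
same way. Let the $\gamma_{ij}$ satisfy \eqref{e-sg}, and define $g$ as
before, without the $\sigma_i$. Suppose that $a\ge0$ and that continuous
functions $y_1,\dots,y_k$ on $[0,\infty)$ satisfy
\[
\abs{y_i(t)}\le\max_{j\ne i}\bigl\{a,\ \gamma_{ij}(\norm{y_j}_{[0,t)}),\
\gamma_i^u(\norm{u}_{[0,t)})\bigr\}
\]
for all $t\ge0$, where $\norm{u}<\infty$. Lemma~\ref{l-walk}, applied to
$b_i=\norm{y_i}_{[0,\tau]}$ for each $\tau>0$, gives
\[
\norm{y_i}\le\max\{g^{k-1}(a),\ g^k(\norm{u})\}.
\]
The upper limits of the $\abs{y_i}$ are therefore finite. The second
hypothesis of the operator form implies that they satisfy \eqref{e-b}
with $c=g(\norm{u})$, and then they are at most $g^k(\norm{u})$.

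\section{Conclusion}

The cyclic small-gain theorem of \cite{TWJ} has been proved, under its
original assumptions and for any finite number of subsystems, by applying
one finite walk first to suprema and then to upper limits. As in
\cite{TWJ}, the conclusion consists of forward completeness, GS and AG.
An ISS estimate, which requires uniform convergence over bounded sets of
data, is not asserted. For such estimates under stronger hypotheses on
the subsystems, see \cite{KJ} and \cite{Mir}.

\end{document}
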